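# Sharp Stiffness Limits for Smooth Pseudo-Transient Continuation in Quadratic Programming, with an Application to Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this letter, we determine how far the pseudo-transient continuation (PTC) solver for quadratic programs (QPs) can be improved by redesigning the functional that drives its flow. We allow every functional that is differentiable at the origin and is designed offline from the QP matrices, including dense gains and polynomially many auxiliary states. For QPs whose dual Hessian is positive definite with condition number $\kappa$, the best dimension-independent bound on the stiffness ratio at the optimum is $(2/(3\sqrt3)+o(1))\sqrt\kappa$. It becomes $\Theta(\kappa^{1-\varphi/\pi})$ if the eigenvalues must lie within an angle $\varphi$ of the negative real axis, and exactly $\kappa$ if they must be real. These values are approached by globally convergent flows. The lower bounds hold for explicit Hessians that are fully known to the designer. Finally, for a Model Predictive Control (MPC) problem with three states and two inputs, we prove that no smooth scheme with a fixed schedule of residual evaluations improves on the Peaceman–Rachford factor over all horizons and warm starts.**

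***Index Terms*—Pseudo-transient continuation, quadratic programming, lower bounds, predictive control**

## I. Introduction

EMBEDDED control often requires solving many quadratic programs (QPs) that share their matrices and differ only in their vectors. Calogero, Pagone, and Rizzo [1] proposed to solve such QPs by pseudo-transient continuation (PTC). They write the optimality conditions as an equation $F(\lambda)=0$ and integrate a flow $\dot\lambda=f(F(\lambda))$ with an explicit Runge–Kutta method. Their framework leaves the functional $f$ free, but their convergence theorem and their solver use $f(F)=-\beta F$, and complexity is left for future work. The cost of explicit integration is governed by stiffness, so we ask how much stiffness a better functional can remove when unlimited offline computation is available.

If the active set were known in advance, one dense gain would reduce the stiffness ratio to one. We show that ignorance of the active set alone imposes a sharp limit. Let $\kappa$ be the condition number of the dual Hessian and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The spectrum of the flow at the optimum can always be placed in a given symmetric convex domain of the left half-plane if the conformal convergence factor of that domain exceeds $\rho$ (Theorem 1). If the factor is below $\rho$, there is an explicit Hessian for which no smooth offline design of polynomial size achieves this, even when time is rescaled separately for each instance (Theorem 2). In particular, the functional of [1] is worst-case optimal among designs with real spectrum. Any improvement must be paid for with oscillation, and Corollary 1 quantifies the exchange.

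The flow of [1] is a proximal gradient flow, whose exponential convergence is studied in [2], [3]. Douglas–Rachford dynamics [2] can reduce the stiffness ratio to $\sqrt\kappa$, and the associated Peaceman–Rachford iteration contracts by $\rho$ [4]. The closest lower bounds concern the parameters of ADMM [5] and its Krylov acceleration [6], and thus one particular preconditioner. The bound of [7] applies to span-respecting methods, which exclude general dense gains. Matrix coefficients are admitted in [8], provided they depend only on spectral bounds for the Hessian, and the continuous-time bounds of [9] also let the Hessian range over a class. To our knowledge, no earlier bound allows arbitrary gains tailored to the Hessian. Such a bound cannot be obtained from unconstrained quadratics, which these gains solve in one step.

Our lower bounds use the polynomial method for Boolean functions, including the block-sensitivity argument of Nisan and Szegedy [10]. Parity has been embedded in matrix inversion before, in quantum complexity [11]. Here it is embedded in the *determinant* of the Jacobian, on which a gain acts only through a constant factor. This controls the eigenvalues without any assumption on the size or normality of the gain. The matching construction adapts the conformal-mapping synthesis of Tannenbaum [12].

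*Outline:* Section II defines the admissible flows and constructs flows with prescribed spectrum. Section III proves the lower bound and derives the optimal stiffness. Section IV gives a finite-step bound for a small MPC problem. Section V concludes.

## II. Pseudo-Transient Continuation with General Functionals

Consider the QP

$$\min_y\ \tfrac12y^\top Hy+c^\top y\quad\text{s.t.}\quad Cy=p,\quad Dy\le q, \tag{1}$$

with $H=H^\top\succ0$ and $m$ inequalities. After elimination of $y$ and of the equality multipliers, the optimality conditions [1, eq. (12c)] become

$$F(\lambda):=\max\{G\lambda+g,\ A\lambda\}=0, \tag{2}$$

where the maximum is taken componentwise. Here $G=DZ(Z^\top HZ)^{-1}Z^\top D^\top$ is the dual Hessian, the columns of $Z$ form a basis of $\ker C$, and $g$ is determined by the online data $(c,p,q)$. In [1], $A=\alpha I$ with $\alpha>0$. We allow any positive diagonal $A$, which accounts for rescaling of the constraints.

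*Assumption 1:* The matrix $G$ is positive definite, with extreme eigenvalues $\mu<L$. We write $\kappa=L/\mu$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

*Assumption 2:* The flow has $d\ge m$ states $(\lambda,\xi)$ and the form

$$(\dot\lambda,\dot\xi)=f(F(\lambda),\xi), \tag{3}$$

where $f(0)=0$ and $f$ is differentiable at $0$. Both $f$ and $A$ may depend on $G$ in any way, but not on $g$.

Under Assumption 1, equation (2) has a unique solution $\lambda^*$. Assumption 2 covers dense preconditioning, momentum, and dynamic compensation of any order.

### A. Linearization at the Optimum

For $S\subseteq\{1,\dots,m\}$, let *instance $S$* be given by $g=G\mathbf 1_S-\mathbf 1_{S^c}$. Its solution is $\lambda^*=-\mathbf 1_S$, and the two arguments of the maximum in (2) differ there in every component. Near $\lambda^*$ we therefore have $F(\lambda)=J_S(\lambda-\lambda^*)$, where

$$J_S=\tfrac12(G+A)+\tfrac12\Sigma(G-A), \tag{4}$$

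and $\Sigma$ is diagonal with entries $+1$ on $S$ and $-1$ elsewhere. Every strictly complementary instance with active set $S$ has this same linearization. The Jacobian of (3) at $(\lambda^*,0)$ is

$$\mathcal J_S=P\,\operatorname{diag}(J_S,I),\qquad P=f'(0). \tag{5}$$

Its *stiffness ratio* is $\max|\zeta|/\min(-\operatorname{Re}\zeta)$, where $\zeta$ ranges over its eigenvalues. The ratio is set to $+\infty$ if $\mathcal J_S$ is not Hurwitz.

For $A=\alpha I$, the matrix $J_S$ is block triangular with diagonal blocks $G_{SS}$ and $\alpha I$. Hence, for $\alpha\in[\mu,L]$, the flow of [1] has real spectrum and stiffness ratio at most $\kappa$.

Define

$$\bar\alpha=\sqrt{\mu L},\quad M=G+\bar\alpha I,\quad U=(G-\bar\alpha I)M^{-1},\quad T_S=-\Sigma U .$$

Then $\|U\|=\rho$, and (4) factors as

$$J_S=\tfrac12\Delta_S(I-T_S)M, \tag{6}$$

where $\Delta_S$ is diagonal with entries $1$ on $S$ and $A_{ii}/\bar\alpha$ elsewhere. We will need the classical Peaceman–Rachford estimate [4] in the following form.

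*Lemma 1:* Let $A=\bar\alpha I$ and $z=M(\lambda-\lambda^*)$. Then $\|z-2F(\lambda)\|\le\rho\|z\|$ for all $\lambda$ and $g$.

*Proof:* We have $2F(\lambda)=M\lambda+g+|UM\lambda+g|$. Subtracting the same identity at $\lambda^*$ gives $2F(\lambda)-z=|UM\lambda+g|-|UM\lambda^*+g|$. The norm of this vector is at most $\|Uz\|$. ■

### B. Globally Convergent Flows with Prescribed Spectrum

A *region* is a compact convex subset $\Omega$ of the open left half-plane that is symmetric about the real axis and is not a point. Let $\Phi_\Omega$ map its exterior conformally onto the exterior of the unit disc, with $\Phi_\Omega(\infty)=\infty$ and $\Phi_\Omega'(\infty)>0$. The *convergence factor* of $\Omega$ [13] is

$$\gamma(\Omega)=1/\Phi_\Omega(0)\in(0,1).$$

For example, the segment $[-\kappa,-1]$ and the disc $|\zeta+1|\le\rho$ both have factor $\rho$.

*Theorem 1:* Let $\Omega$ be a region with nonempty interior and $\gamma(\Omega)>\rho$. There is an integer $\ell=\ell(\Omega,\kappa)$ with the following property. Every $G$ satisfying Assumption 1 admits a flow (3), with linear $f$ and $d=(\ell+1)m$, such that:

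1) the spectrum of every $\mathcal J_S$ lies in $\Omega$;
2) for every $g$, the equilibrium $(\lambda^*,0)$ is globally exponentially stable.

*Proof:* Take a real point $\zeta_0\in\operatorname{int}\Omega$. Let $\Omega_0=\zeta_0+t(\Omega-\zeta_0)$, with $t<1$ so close to $1$ that $\gamma(\Omega_0)>\rho$. The function $\Theta_0=\gamma(\Omega_0)\Phi_{\Omega_0}$ satisfies $\Theta_0(0)=1$ and $|\Theta_0|>\gamma(\Omega_0)$ outside $\Omega_0$. Moreover, for some $c_1>0$, the function $\Theta_0(\zeta)-c_1\zeta$ is holomorphic outside $\Omega_0$, including at infinity.

By Runge's theorem, the latter function can be approximated uniformly outside $\operatorname{int}\Omega$ by polynomials in $1/(\zeta-\zeta_0)$. By symmetry, their coefficients can be taken real. After a small correction of the constant term, we obtain a rational function $\Theta$ with $\Theta(0)=1$ and

$$\inf_{\zeta\notin\operatorname{int}\Omega}|\Theta(\zeta)|>\rho. \tag{7}$$

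It has the form $\Theta=1+\zeta v_1/v_0$, where $v_0=(\zeta-\zeta_0)^\ell$ and $\deg v_1=\ell$.

Set $A=\bar\alpha I$. Pass each component of $-2F(\lambda)$ through the $\ell$-state controllable realization of $v_0/v_1$, and set $M\dot\lambda$ equal to the vector of outputs. This is a flow of the form (3).

Put $w=z-2F(\lambda)$. The flow consists of $m$ identical linear channels from $w$ to $z$, closed by the static feedback $z\mapsto w$. Each channel has transfer function $1/\Theta$, and its characteristic polynomial is proportional to $\zeta v_1+v_0=v_0\Theta$. By (7), the channels are internally stable, with $H_\infty$ norm below $1/\rho$. By Lemma 1, $\|w\|\le\rho\|z\|$. The strict bounded real lemma [14] then provides a positive definite quadratic $V$ with

$$\dot V\le-\varepsilon\|(z,\xi)\|^2+\|w\|^2-\rho^2\|z\|^2\le-\varepsilon\|(z,\xi)\|^2$$

for some $\varepsilon>0$. This proves 2).

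The linearized feedback is $w=T_Sz$. Triangularizing $T_S$ shows that every eigenvalue of $\mathcal J_S$ is a root of $v_0(\Theta-\theta)$, for some eigenvalue $\theta$ of $T_S$. Since $|\theta|\le\rho$, property 1) follows from (7). ■

## III. Lower Bound for Functionals Designed Offline

The converse of Theorem 1 requires two steps:

1) find a Hessian for which $\det\mathcal J_S$ depends on a long parity of the active set;
2) show that too favorable a spectrum would force this parity to have low degree.

Sections III-A and III-B carry out these steps.

### A. Conversion of Parity into a Determinant

Divide the coordinates of $\mathbb R^{2N}$, $N\ge2$, into pairs indexed by $i=0,\dots,N-1$. Let $a_i$ and $b_i$ be supported on pair $i$, with entries $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$, respectively. With indices taken modulo $N$, define the *ring*

$$H_N=I+\frac{\kappa-1}{2}\sum_{i=0}^{N-1}(a_{i-1}+b_i)(a_{i-1}+b_i)^\top . \tag{8}$$

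Let $H$ be block diagonal with $W$ copies of $H_N$, and let the only constraints be $y\le\mathbf 1$. Then $m=2NW$, and the dual Hessian $G_{N,W}=H^{-1}$ has eigenvalues $1/\kappa$ and $1$. Every $g$ is obtained from a suitable $c$.

We use only active sets that contain exactly one coordinate of each pair. They are indexed by $\sigma\in\{\pm1\}^{NW}$, with $\Sigma=\operatorname{diag}(\sigma_i,-\sigma_i)$ on pair $i$, and we write $\mathcal J_\sigma$, $T_\sigma$, $\Delta_\sigma$ accordingly. By (4) and (5), $\mathcal J_\sigma$ is affine in $\sigma$. Let $\chi^{(l)}$ be the product of the $N$ signs of ring $l$. Let $\mathbb E_l$ denote the average over those signs, with all other signs held fixed.

*Lemma 2:* Within each ring,

$$T_\sigma a_{i-1}=\rho\sigma_ia_i,\qquad T_\sigma b_i=\rho\sigma_{i-1}b_{i-1}. \tag{9}$$

Moreover, if $P$ is nonsingular, then

$$\left|\mathbb E_l\left[\chi^{(l)}\log|\det\mathcal J_\sigma|\right]\right|=\log\frac{1+\rho^N}{1-\rho^N}\ge2\rho^N. \tag{10}$$

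*Proof:* The vectors $a_{i-1}+b_i$ and $a_{i-1}-b_i$ are eigenvectors of $U$, with eigenvalues $-\rho$ and $\rho$. Thus $Ua_{i-1}=-\rho b_i$ and $Ub_i=-\rho a_{i-1}$. Since $\Sigma b_i=\sigma_ia_i$ and $\Sigma a_i=\sigma_ib_i$, we obtain (9).

On ring $l$, the matrix $T_\sigma$ is therefore a direct sum of two weighted cyclic shifts. The weights of each have product $\rho^N\chi^{(l)}$. By (5) and (6),

$$\log|\det\mathcal J_\sigma|=\text{const}+\log\det\Delta_\sigma+2\sum_{l=1}^W\log\left(1-\rho^N\chi^{(l)}\right).$$

The term $\log\det\Delta_\sigma$ is affine in $\sigma$, so it is orthogonal to $\chi^{(l)}$. Multiplying by $\chi^{(l)}$ and averaging gives (10). ■

### B. Impossibility of a Better Spectrum

We want a single active set that is bad for all time scales. The next lemma, whose first part is the argument of [10], provides it. A *line* is a set of sign vectors obtained by fixing all rings but one.

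*Lemma 3:* Let $s\ge1$ be an integer and $B=4s^2$.

1) Let $Y$ be a real polynomial of degree at most $s$ in sign variables that are divided into $B$ groups. All groups but one can be fixed so that $|Y|\ge\frac12\max|Y|$ for every value of the remaining group.
2) Let $Y_1,\dots,Y_K$ be real polynomials of degree at most $s$ in the signs of $B^{K-1}$ rings. Suppose that each $|Y_j|$ has maximum at least $\theta$ on every line. Then some $\sigma$ satisfies $|Y_j(\sigma)|\ge\theta/2$ for all $j$.

*Proof:* For 1), we may assume that $Y(\sigma^0)=\max|Y|=1$. If the claim fails, each group has a replacement value that, applied alone to $\sigma^0$, makes $Y<1/2$. Apply these replacements independently, each with probability $t$, and let $h(t)$ be the expected value of $Y$. Then $h$ is a polynomial of degree at most $s$, $|h|\le1$ on $[0,1]$, and $h'(0)<-B/2=-2s^2$. This contradicts Markov's inequality $|h'(0)|\le2s^2$.

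For 2), divide the rings into $B$ equal groups and apply 1) to $Y_1$. Repeat inside the remaining group with $Y_2$, and so on. After $K-1$ steps a line remains, on which $|Y_1|,\dots,|Y_{K-1}|\ge\theta/2$ everywhere. Choose the point of this line that maximizes $|Y_K|$. ■

*Theorem 2:* Let $\kappa>1$ and $\nu\ge1$, and let $\Omega$ be a region with $\gamma(\Omega)<\rho$. There are $N$ and $W$ such that the following holds for $G=G_{N,W}$. For every flow satisfying Assumption 2 with $d\le m^\nu$, there is an instance $S$ such that the spectrum of $\mathcal J_S$ is not contained in $t\Omega$ for any $t>0$.

*Proof: Step 1 (approximation of the logarithm).* Choose $\eta>0$ and $r$ with $(1+\eta)\gamma(\Omega)<r<\rho$, and set $\Omega'=\Omega\cup\{|\Phi_\Omega|\le1+\eta\}$. The exterior map of $\Omega'$ is $\Phi_\Omega/(1+\eta)$.

We use Walsh's theorem [15, Ch. IV]: if a function is holomorphic in $\Omega'\cup\{|\Phi_{\Omega'}|<R\}$, then its best uniform errors $E_N$ on $\Omega'$, by polynomials of degree below $N$, satisfy $\limsup E_N^{1/N}\le1/R$. The domain $\Omega\cup\{|\Phi_\Omega|<\Phi_\Omega(0)\}$ is simply connected and omits $0$, so it carries a branch of $\log\zeta$. Hence, for all large $N$, there is a polynomial $\psi_N$ of degree below $N$ with

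$$\big|\log|\zeta|-\operatorname{Re}\psi_N(\zeta)\big|\le r^N\quad\text{on }\Omega'. \tag{11}$$

Let $[x_-,x_+]$ be the range of $-\operatorname{Re}\zeta$ on $\Omega$, and let $\tau=2x_+/x_-$. Since $\Omega\subset\operatorname{int}\Omega'$, compactness gives $t_1,\dots,t_K$ such that each $t\Omega$ with $t\in[1,\tau]$ lies in some $t_j\Omega'$.

The union of these sets $t\Omega$ is compact in the open left half-plane, so it lies in a closed disc that omits $0$. Taylor expansion on that disc gives an integer $c_2\ge1$ and polynomials $\tilde\psi_N$ of degree at most $c_2N$ with

$$\big|\log|\zeta|-\operatorname{Re}\tilde\psi_N(\zeta)\big|\le r^N\quad\text{on }t\Omega,\quad t\in[1,\tau]. \tag{12}$$

Set $s=c_2N$, $B=4s^2$, and $W=4B^{K-1}$. Neither $K$ nor $c_2$ depends on $N$, so $m$ is polynomial in $N$. Fix $N$ so large that

$$m^\nu r^N<\rho^N/4. \tag{13}$$

*Step 2 (normalization of the time scale).* Suppose, for a contradiction, that for every $\sigma$ the spectrum of $\mathcal J_\sigma$ lies in $t_\sigma\Omega$ for some $t_\sigma>0$. Then $P$ is nonsingular and

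$$-\operatorname{tr}\mathcal J_\sigma/d\in[t_\sigma x_-,\ t_\sigma x_+].$$

The trace has degree at most one in $\sigma$. By Lemma 3.1 with four equal groups, we can fix all but $B^{K-1}$ rings so that the trace varies by a factor of at most two. From now on, only these sign vectors are considered. Among them, $t_\sigma$ varies by a factor of at most $\tau$. After multiplying $P$ by a positive constant, we may assume that $t_\sigma\in[1,\tau]$.

*Step 3 (detection of the parity).* For $j=1,\dots,K$, define

$$Y_j(\sigma)=\operatorname{Re}\operatorname{tr}\tilde\psi_N(\mathcal J_\sigma)-\operatorname{Re}\operatorname{tr}\psi_N(\mathcal J_\sigma/t_j)-d\log t_j . \tag{14}$$

This is a polynomial of degree at most $s$ in $\sigma$. Its last two terms have degree below $N$, so they are orthogonal to $\chi^{(l)}$ on every line of ring $l$. The trace of a polynomial in a matrix is the sum of its values at the eigenvalues. Thus, by (12), the first term differs from $\log|\det\mathcal J_\sigma|$ by at most $dr^N$. From (10) and (13), on every line,

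$$\left|\mathbb E_l[\chi^{(l)}Y_j]\right|\ge2\rho^N-dr^N\ge\rho^N .$$

Lemma 3.2 now gives a single $\sigma$ with $|Y_j(\sigma)|\ge\rho^N/2$ for all $j$.

Choose $j$ with $t_\sigma\Omega\subseteq t_j\Omega'$. Applying (11) and (12) to each eigenvalue in (14) gives $|Y_j(\sigma)|\le2dr^N<\rho^N/2$, a contradiction. ■

*Remark 1:* Theorem 2 extends to scheduled gains $(\dot\lambda,\dot\xi)=P(\lambda,g)\,(F(\lambda),\xi)$, provided $P$ is continuous and $P(0,0)$ is nonsingular. Take the instance that Theorem 2 gives for $P(0,0)$, and multiply its $g$ by $\varepsilon>0$. The matrix $J_S$ is unchanged, and the Jacobian tends to the nonsingular matrix (5) as $\varepsilon\to0$. Containment of the spectrum in dilates of $\Omega$ would pass to this limit, so it fails for small $\varepsilon$. Newton-type methods such as [16] escape the bound because their gain changes discontinuously with the active set.

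### C. Optimal Stiffness

For $\vartheta>1$ and $\varphi\in[0,\pi/2]$, say that a flow has *type $(\vartheta,\varphi)$* if every $\mathcal J_S$ has stiffness ratio at most $\vartheta$ and spectrum in the sector $|\arg(-\zeta)|\le\varphi$. For $\varphi=\pi/2$, the sector adds no restriction.

*Corollary 1:* For each $\kappa>1$ and $\varphi\in[0,\pi/2]$, there is a threshold $\vartheta_\varphi(\kappa)$ with the following properties.

1) If $\vartheta>\vartheta_\varphi(\kappa)$, every $G\succ0$ with condition number $\kappa$ admits a globally convergent flow (3) of type $(\vartheta,\varphi)$ with $O(m)$ states.
2) If $\vartheta<\vartheta_\varphi(\kappa)$ and $\nu\ge1$, some $G_{N,W}$ admits no flow of type $(\vartheta,\varphi)$ that satisfies Assumption 2 with $d\le m^\nu$.

Moreover, $\vartheta_0(\kappa)=\kappa$ and, as $\kappa\to\infty$ with $\varphi$ fixed,

$$\vartheta_\varphi(\kappa)\asymp\kappa^{1-\varphi/\pi},\qquad \vartheta_{\pi/2}(\kappa)\sim\frac{2}{3\sqrt3}\sqrt\kappa . \tag{15}$$

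*Proof:* A flow has type $(\vartheta,\varphi)$ exactly when the spectrum of each $\mathcal J_S$ lies in some dilate of

$$\Omega_\vartheta=\{\zeta:\ |\zeta|\le\vartheta,\ \operatorname{Re}\zeta\le-1,\ |\arg(-\zeta)|\le\varphi\}.$$

By the maximum principle, the Green function $\Gamma_\Omega=\log|\Phi_\Omega|$ decreases strictly when $\Omega$ grows. Thus $\gamma(\Omega_\vartheta)$ is strictly increasing in $\vartheta$. Comparison with discs and segments shows that it tends to $0$ as $\vartheta\to1$ and to $1$ as $\vartheta\to\infty$. Let $\vartheta_\varphi(\kappa)$ be the point at which it crosses $\rho$.

Theorem 2 gives 2), and Theorem 1 gives 1) for $\varphi>0$. For $\varphi=0$ we have $\Omega_\vartheta=[-\vartheta,-1]$, so the threshold is $\kappa$. In that case 1) is met by the flow of [1], which converges globally by [1, Prop. 1].

To prove the first part of (15), let $\mathcal S=\{|\zeta|\le1,\ |\arg(-\zeta)|\le\varphi\}$ and $\omega=\pi/(2\pi-2\varphi)$. The map $\zeta\mapsto\zeta^\omega$ straightens the corner of the exterior of $\mathcal S$ at $0$. Schwarz reflection and Hopf's lemma then give $\Gamma_{\mathcal S}(x)\asymp x^\omega$ as $x\downarrow0$. We also have

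$$-1+(\vartheta-1)\mathcal S\ \subseteq\ \Omega_\vartheta\ \subseteq\ \vartheta\mathcal S,$$

and Harnack's inequality in the half-plane $\operatorname{Re}\zeta>-1$ gives $\Gamma_{\Omega_\vartheta}(0)\ge\frac12\Gamma_{\Omega_\vartheta}(1)$. Therefore

$$\tfrac12\Gamma_{\mathcal S}(1/\vartheta)\ \le\ \Gamma_{\Omega_\vartheta}(0)\ \le\ \Gamma_{\mathcal S}\big(1/(\vartheta-1)\big).$$

Hence $\log(1/\gamma(\Omega_\vartheta))\asymp\vartheta^{-\omega}$. Since $\log(1/\rho)\sim2/\sqrt\kappa$, the threshold has order $\kappa^{1/(2\omega)}=\kappa^{1-\varphi/\pi}$.

For $\varphi=\pi/2$, the set $\Omega_\vartheta$ is a circular segment. Put $\delta=\arcsin(1/\vartheta)$. A Möbius map that sends its corners to $0$ and $\infty$, and the real axis to the unit circle, turns its exterior into a wedge of opening $3\pi/2+\delta$. The images of $0$ and $\infty$ lie at angles $2\delta$ and $\pi$ from the image of the chord. Opening the wedge to a half-plane gives

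$$\gamma(\Omega_\vartheta)=\sin\frac{\pi(\pi-2\delta)}{3\pi+2\delta}\Big/\sin\frac{\pi(\pi+2\delta)}{3\pi+2\delta}. \tag{16}$$

Thus $\log(1/\gamma(\Omega_\vartheta))\sim\frac43\delta\cot\frac\pi3\sim4/(3\sqrt3\,\vartheta)$. Comparing this with $2/\sqrt\kappa$ completes the proof. ■

Setting (16) equal to $\rho$ determines $\vartheta_{\pi/2}(\kappa)$ exactly for every $\kappa$.

## IV. Application to Model Predictive Control

The QPs of Section III are MPC problems of the form used in [1]. It suffices to take the plant $x_{i+1}=u_i\in\mathbb R^{2N}$, horizon $W$, bounds $u_i\le\mathbf 1$, and state, input, and terminal weights all equal to $H_N/2$. The reference trajectory generates every $c$.

Theorem 2 concerns time-invariant flows and asymptotic behavior. We now treat time-varying gains and a finite number of steps, on a plant of fixed size:

$$x_{i+1}=\begin{bmatrix}0&0&0\\0&0&0\\1&1&0\end{bmatrix}x_i+\begin{bmatrix}1&0\\0&1\\1&-1\end{bmatrix}u_i,\qquad x_0=0,\qquad u_i\le\mathbf 1. \tag{17}$$

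The input weight is $\frac12I$, the state and terminal weights are $\operatorname{diag}(\frac12,\frac12,\frac{\kappa-1}4)$, and there is no input-rate penalty. For horizon $N$, eliminating the states gives the Hessian (8) with $a_{-1}=0$. Its extreme eigenvalues are $1$ and $\kappa$, and $G$ is its inverse. The first identity in (9) remains valid for $1\le i\le N-1$, with the same proof. The references of the first two states generate every $g$.

*Assumption 3:* The solver computes, for $j=0,\dots,k-1$,

$$r_j=\max\{G\lambda_j+g,\ A_j\lambda_j\},\qquad\lambda_{j+1}=\lambda_0+\Psi_j(r_0,\dots,r_j). \tag{18}$$

Each $A_j$ is positive diagonal, and each $\Psi_j$ vanishes and is differentiable at $0$. They may depend on $G$ and $k$, but not on $g$ or $\lambda_0$.

This class contains every explicit Runge–Kutta discretization of (3) with $\xi(0)=0$ and scheduled step sizes. It also contains dual projected gradient and Douglas–Rachford iterations with scheduled momentum, and iterations with a different dense gain at every step.

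*Theorem 3:* Let $k\ge1$ and $n>2k$, and consider (17) with horizon $N=n+1$. For every solver satisfying Assumption 3, there are a reference trajectory and warm starts $\lambda_0\ne\lambda^*$, arbitrarily close to $\lambda^*$, such that

$$\|M(\lambda_k-\lambda^*)\|\ \ge\ \rho^k\sqrt{1-\rho^{2(n-2k)}}\ \|M(\lambda_0-\lambda^*)\|. \tag{19}$$

*Proof:* Draw $\sigma$ uniformly subject to $\sigma_0=\sigma_n=1$ and $\sigma_1\cdots\sigma_{n-1}=1$, and take the corresponding instance. Put $\chi_j=\sigma_1\cdots\sigma_j$, with $\chi_0=1$, and

$$z_0=\sum_{j=0}^{n-1}\rho^j\chi_ja_j,\qquad\lambda_0=\lambda^*+\varepsilon M^{-1}z_0 .$$

By (9), $(I-T_\sigma)z_0=a_0-\rho^na_n$. This vector is supported on the two pairs whose signs are fixed. Let $J_{\sigma,j}$ denote (4) with $A=A_j$. By (6), the vector $J_{\sigma,j}M^{-1}z_0$ does not depend on $\sigma$.

As $\varepsilon\to0$, we have $M(\lambda_j-\lambda^*)=\varepsilon z_j+o(\varepsilon)$ and $r_j=\varepsilon\hat r_j+o(\varepsilon)$, where

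$$\hat r_j=J_{\sigma,j}M^{-1}z_0+J_{\sigma,j}M^{-1}(z_j-z_0),\qquad z_{j+1}-z_0=M\,\Psi_j'(0)(\hat r_0,\dots,\hat r_j).$$

Since $J_{\sigma,j}$ is affine in $\sigma$, induction shows that $\hat r_j$ is a polynomial of degree at most $j$ in $\sigma$. Hence $z_k-z_0$ has degree at most $k-1$.

Let $k\le j\le n-1-k$. A monomial of degree at most $k-1$ omits an index in $\{1,\dots,j\}$ and an index in $\{j+1,\dots,n-1\}$. Flipping these two signs preserves the distribution and the monomial, and negates $\chi_j$. Consequently $\mathbb E[\chi_j(z_k-z_0)]=0$, so that $\mathbb E[\chi_j\,a_j^\top z_k]=\rho^j$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|z_k\|^2\ \ge\sum_{j=k}^{n-1-k}\rho^{2j}=\frac{\rho^{2k}\left(1-\rho^{2(n-2k)}\right)}{1-\rho^2}.$$

Since $\|z_0\|^2<1/(1-\rho^2)$, some $\sigma$ satisfies the linearized form of (19) with strict inequality. For this $\sigma$, (19) holds for all small $\varepsilon>0$. ■

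By Lemma 1, the iteration $\lambda_{j+1}=\lambda_j-2M^{-1}F(\lambda_j)$ with $A=\bar\alpha I$ achieves the factor $\rho^k$ from every initial point. Thus (19) is exact in the limit of long horizons, including its leading constant.

## V. Conclusions

This letter has determined the least worst-case stiffness that PTC can achieve on QPs with a positive definite dual Hessian, using smooth functionals of polynomial size designed offline. The functional of [1] is optimal when oscillation is forbidden. Allowing an angle $\varphi$ lowers the exponent of $\kappa$ by $\varphi/\pi$, down to the limit $(2/(3\sqrt3)+o(1))\sqrt\kappa$. These limits persist with complete knowledge of the QP matrices.

The bounds concern classes of methods, and the QPs used in the proofs are not claimed to be hard for solvers that refactorize online. Three questions remain open. We have not optimized the dimension in Theorem 2, which our proof makes large near the threshold. Theorem 3 does not cover online step-size selection or the single initialization $\lambda_0=0$. Finally, it would be useful to compute the best functional for an individual $G$, which can do better than the worst case.
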